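# Separating Selection from Technology: Nonlinear Difference-in-Difference with an Unknown Distribution of Unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that repeated cross-sections from a few clusters can remove selection bias and technological bias together, without randomization, covariates, instruments or a known distribution of unobservables. Outcomes in $\mathbb R^K$ are gradients of smooth convex functions of $K$ unobservables. Both the production function and the log density of the unobservables carry nonparametric cluster effects and period effects. Generically, three control clusters and three pretreatment periods identify the counterfactual distribution and each of the two biases, for every $K\ge1$. If technology is constant over time, one control cluster and four pretreatment periods suffice, and fewer periods do not work for all $K$. In that design, under regularity conditions, the counterfactual density can be estimated at rate $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$. For $K\ge3$ the distribution of unobservables is itself generically identified up to location and scale.

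**Keywords:** Difference-in-difference; Selection on unobservables; Multidimensional heterogeneity; Optimal transportation; Generic identification

## 1 Introduction

This paper identifies a nonlinear diff-in-diff model in which clusters differ both in whom they attract and in what they do with them. The data are the distributions of a vector of outcomes in a few clusters and periods. Individuals need not be followed over time, and the required number of clusters and periods does not depend on the dimension of heterogeneity.

To fix ideas, suppose that one of several hospitals changes its protocol. Its outcomes may differ from those elsewhere because its patients are sicker, which is selection bias. They may also differ because it would have treated the same patients differently even without the change, which is technological bias. Both the patient population and medical practice may drift over time.

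The changes-in-changes model of Athey and Imbens [2006] permits selection but gives all clusters the same production function. Arkhangelsky [2017], whose terminology I use, permits different production functions but needs random assignment, covariates or an instrument to handle selection. He also points out a second obstacle. With multidimensional heterogeneity it is natural to assume that each production function is the gradient of a convex function. The counterfactual then depends on the distribution of unobservables, which is unknown. He shows that distributions on one Wasserstein geodesic give the same answer, and leaves the general characterization open.

Existing work gets around this obstacle by assumption. Chernozhukov et al. [2021] and Kono [2024] specify the distribution of unobservables in advance. Arkhangelsky [2017] and Torous et al. [2024] require the map between two observed outcomes to be an optimal transportation map itself.

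I address both problems. The main result, Theorem 2.1, gives an order condition under which the model is generically identified. The condition holds in a $4\times4$ table with one treated cell, even when technology and unobservables both have two-way effects. Subject to smoothness and common support, this model contains changes-in-changes, Arkhangelsky's structural model, quantile diff-in-diff, and the odds-ratio equi-confounding model of Tchetgen Tchetgen et al. [2024]. To my knowledge the result is new even for a scalar outcome. Theorem 3.1 shows that in dimension three or more the distribution of unobservables can be learned from the data. Proposition 4.1 shows that the period counts for two clusters are the best that hold in all dimensions. Theorem 5.1 gives a nearly parametric rate of estimation.

The closest identification result that I know is due to Botvinick-Greenhouse and Yang [2026]. They recover an arbitrary $C^1$ diffeomorphism of a compact $K$-manifold from its action on more than $2K+1$ generic densities. In the present setting this corresponds to constant technology, no selection, and a number of periods that grows with $K$. Their argument uses the invariance of density ratios, which is also central in Hyvärinen and Morioka [2016] and Wang and Zhang [2023]. Chen and Feng [2023] add cluster-level heterogeneity to changes-in-changes by using many clusters.

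My argument compares the number of Taylor coefficients in the data with the number available to a false model. Such counting is the idea behind multijet transversality (see Golubitsky and Guillemin [1973]), and Sontag [2002] uses a related count to identify finitely many parameters. Here the unknowns are functions, and a false model may agree with the truth on some cells and not on others. The order condition deals with all such partial agreements.

### Notation

Smooth means $C^\infty$, and manifolds are second countable. $Dg$ is the Jacobian of $g$, and $g_\#\rho$ is the image of a measure or density $\rho$. The jet $j^kg(z)$ is the vector of all partial derivatives of $g$ of orders $0,\dots,k$ at $z$. For scalar $g$ it has $N_k=\binom{K+k}{K}$ entries. The space $\mathcal P$ consists of the functions $e^{-|z|^2}P(z)$, where $P$ is a polynomial of degree at most $d$. The degree $d$ is any sufficiently large integer, with a threshold that depends only on $K$ and the number of cells.

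## 2 The two-way model

### 2.1 Setup

A cell $e=(c,t)$ consists of a cluster $c\le J$ and a period $t\le T$. Let $E$ be the set of untreated cells. In cell $e$ the untreated potential outcome is

$$Y_e(0)=h_e(\nu),\qquad \nu\sim\rho_e,$$

where $\nu$ takes values in an unknown connected open set $V\subseteq\mathbb R^K$. The cells are linked by

$$h_e=\nabla\phi_e,\qquad \phi_e=a_e\cdot\alpha,\qquad \rho_e\propto\exp(b_e\cdot\beta).\tag{2.1}$$

The functions $\alpha:V\to\mathbb R^p$ and $\beta:V\to\mathbb R^q$ are smooth and unknown. The design vectors $a_e\in\mathbb R^p$ and $b_e\in\mathbb R^q$ are known, and typically consist of dummies. I assume that each design has an intercept: some linear functional equals one on every $a_e$, and likewise for the $b_e$. I also assume that the design vectors of treated cells lie in the span of those of untreated cells. Write $H_e=D^2\phi_e$ and $\Lambda_e=h_e(V)$.

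**Assumption 2.1.1.** (STRUCTURE) *In every cell:*

*(a) $H_e$ is positive definite, and $\phi_e$ extends to a convex function $\mathbb R^K\to\mathbb R\cup\{+\infty\}$;*

*(b) $\exp(b_e\cdot\beta)$ is integrable on $V$;*

*(c) $\Lambda_e$ is the interior of its closure.*

A triple $S=(V,\alpha,\beta)$ satisfying this assumption is a *structure*. Part (a) makes $h_e:V\to\Lambda_e$ a diffeomorphism. For $K=1$ it says that $h_e'>0$. Part (c) ensures that $\Lambda_e$ can be read off the outcome distribution. The researcher knows $\mu_e=(h_e)_\#\rho_e$ for $e\in E$. Two structures are *equivalent* if they give the same such distributions.

**Example 2.1.1.** (FOUR DESIGNS) Let $(1,T)$ be the only treated cell. Every effect in the table is an unknown function of $\nu$.

| Design | $\phi_{ct}$ | $\log\rho_{ct}$, up to a constant | Control clusters | Pretreatment periods |
|---|---|---|---|---|
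| I | $\varphi_c$ | $r_t$ | 1 | 3 |
| II | $\omega_t$ | $s_c$ | 3 | 1 |
| III | $\varphi_c$ | $s_c+r_t$ | 1 | 4 |
| IV | $\varphi_c+\omega_t$ | $s_c+r_t$ | 3 | 3 |

Design I is Arkhangelsky's structural model with an unknown distribution of $\nu$. Design II is its changes-in-changes counterpart. Designs III and IV have both biases. Their form for $\rho_{ct}$ arises when the population changes arbitrarily over time and a unit joins cluster $c$ with probability proportional to $\exp(s_c(\nu)+\delta_{ct})$. This includes any time-invariant selection on unobservables with smooth positive probabilities.

### 2.2 Discussion of the identification strategy

Each observed density is one function of $K$ variables, and so is each unknown effect. The gradient restriction matters because it makes a technology cost one function instead of $K$. This suggests asking for more cells than unknown functions. The condition below is a refinement of that count.

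For $B\subseteq E$, let $\mathrm{rk}_a(B)$ and $\mathrm{rk}_b(B)$ be the ranks of $\{a_e\}_{e\in B}$ and $\{b_e\}_{e\in B}$. Put $\mathrm{rk}_a^+(B)=\mathrm{rk}_a(B)$ if this rank is at least two, and $\mathrm{rk}_a^+(B)=0$ otherwise.

**Assumption 2.2.1.** (ORDER CONDITION) *For every partition of $E$ into at least two blocks that keeps cells with equal $a_e$ together,*

$$\sum_B\mathrm{rk}_b(B)+\max_B\mathrm{rk}_a^+(B)>\mathrm{rk}_a(E)+\mathrm{rk}_b(E).\tag{2.2}$$

A block represents a set of cells among which a false model happens to match units correctly. The condition involves only the design.

**Proposition 2.1.** (SMALL DESIGNS SUFFICE) *Designs I–IV satisfy Assumption 2.2.1.*

*Proof.* In Designs I and III the only admissible partition is by cluster, and (2.2) reads $3+4>2+4$ and $4+5>2+6$. Design II is the transpose of Design I.

In Design IV, regard the 15 cells as edges of a bipartite graph. Both ranks of $B$ equal $\mathrm{rk}(B)$, the number of its vertices minus the number of its components. The right side of (2.2) is 14. Sets of rank $1,\dots,6$ have at most $1,2,4,6,9,12$ cells, and nine cells of rank five form a $3\times3$ subtable.

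Let $R$ be the largest rank of a block, and let $s$ be the sum of the ranks. If $R\le2$, then $s=15$. Otherwise we need $s\ge15-R$. Recall that rank is subadditive.

- If $R=3$, then $|B|\le\frac43\mathrm{rk}(B)$ for each block, so $s\ge12$.
- If $R=4$, then $|B|\le\frac32\mathrm{rk}(B)$, with equality only when $|B|=6$. Since 6 does not divide 15, $s\ge11$.
- If $R=5$, remove a block of that rank. What remains is either at least seven cells, or six cells lying in one row and one column. Either set has rank at least five, so $s\ge10$.
- If $R=6$, at least three cells remain, so $s\ge9$.
- If $R=7$, at least one cell remains, so $s\ge8$. □

### 2.3 Identification

A diffeomorphism $w:V\to\tilde V$ is a *relabeling* of $S$ if

$$\tilde h_e=h_e\circ w^{-1},\qquad\tilde\rho_e=w_\#\rho_e\qquad\text{for all cells}\tag{2.3}$$

defines a structure $\tilde S$. A relabeling changes none of the distributions $(h_e)_\#\rho_{e'}$. The goal is to show that there is no other ambiguity.

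With several technologies, I need them to be locally different.

**Assumption 2.3.1.** (DISTINCT TECHNOLOGIES) *Suppose that $K\ge2$ and that $\{a_e\}_{e\in E}$ has more than two distinct elements. Then for $e,e'\in E$ with $a_e\ne a_{e'}$, the set where $H_{e'}(z)$ is a multiple of $H_e(z)$ has empty interior.*

This places no restriction on Designs I–III, or on any design when $K=1$. The proof of the theorem uses three lemmas, of which the first two are standard.

**Lemma 2.1.** (INTERPOLATION) *If $z_1,\dots,z_n$ are distinct and $d\ge n(k+1)$, then elements of $\mathcal P$ attain any prescribed $k$-jets at these points.*

*Proof.* Fix $i$. For $j\ne i$, take an affine function $\ell_j$ that vanishes at $z_j$ but not at $z_i$. The function $e^{-|z|^2}P\prod_{j\ne i}\ell_j^{k+1}$ has zero $k$-jet at each $z_j$ with $j\ne i$. A suitable $P$ of degree at most $k$ gives it any $k$-jet at $z_i$. Sum over $i$. □

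**Lemma 2.2.** (COUNTING) *Let $M$ be a manifold with $\dim M<N$, and let $\Pi$ be a finite-dimensional vector space. Let $A(m):\Pi\to\mathbb R^N$ be linear and onto, let $G(m)\in\mathbb R^N$, and suppose both are smooth in $m\in M$. For almost every $\pi\in\Pi$, no $m$ satisfies $A(m)\pi=G(m)$.*

*Proof.* The map $(m,\pi)\mapsto A(m)\pi-G(m)$ is a submersion. Its zero set is a manifold of dimension less than $\dim\Pi$, so its projection to $\Pi$ is null. □

The third lemma says that a change of variables preserving the gradient form of two different technologies has few free coefficients.

**Lemma 2.3.** (TWO GRADIENTS) *Let $K\ge2$, and fix $h_e$ and $h_{e'}$. There are a manifold $M_0$ of dimension $K+N_{k+2}-N_k$ and a smooth map $\Sigma$ on $M_0$ with the following property. Suppose that $\sigma$ is a local diffeomorphism into $V$ near a point $x$, that $h_e\circ\sigma$ and $h_{e'}\circ\sigma$ are gradients, and that $H_{e'}$ is not a multiple of $H_e$ at $\sigma(x)$. Then $j^{k+1}\sigma(x)\in\Sigma(M_0)$.*

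*Proof.* Put $w=\sigma^{-1}$. The matrix $H_e(Dw)^{-1}$ is symmetric, hence so is $H_eDw$. The same holds for $e'$. Third derivatives of $\phi_e$ are symmetric, so the vector field $H_ew$ has a symmetric Jacobian. Locally, therefore, $w=H_e^{-1}\nabla u$ for a scalar function $u$.

Symmetry of $H_{e'}Dw$ now gives linear second-order equations $L_{ij}u=0$. With $Q=H_{e'}H_e^{-1}$, their principal symbols are

$$(Q\xi)_i\xi_j-(Q\xi)_j\xi_i .$$

If all of these vanish identically in $\xi$, every vector is an eigenvector of $Q$, and $Q$ is scalar. Thus some $L_{ij}$ has a nonzero symbol at $\sigma(x)$.

At any $z$ where its symbol is nonzero, the linear map $j^{k+2}u(z)\mapsto j^k(L_{ij}u)(z)$ is onto. Indeed, a nonzero homogeneous second-order operator with constant coefficients maps homogeneous polynomials of degree $l+2$ onto those of degree $l$, because its transpose is multiplication by the symbol. One can therefore solve degree by degree.

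The kernels of these maps form a vector bundle of total dimension $K+N_{k+2}-N_k$. A point of the bundle determines $z$ and $j^{k+1}w(z)$. On the open subset where $Dw(z)$ is invertible, it smoothly determines the jet of the inverse. Let $M_0$ be the disjoint union of these subsets over $(i,j)$. □

For a structure $S$ and $\pi\in\mathcal P^q$, put $S^\pi=(V,\alpha,\beta+\pi)$. This is again a structure, since $\pi$ is bounded. I call a property generic if, starting from every $S$, it holds for Lebesgue-almost every $\pi$. This is the notion of prevalence of Hunt et al. [1992].

**Theorem 2.1.** (IDENTIFICATION WITH BOTH BIASES) *Let $K\ge1$, let Assumption 2.2.1 hold, and let $S$ be any structure satisfying Assumption 2.3.1. For almost every $\pi\in\mathcal P^q$, every structure equivalent to $S^\pi$ is obtained from it by a relabeling. In particular, the counterfactual distribution of every treated cell is identified, as is $(h_e)_\#\rho_{e'}$ for all cells $e,e'$.*

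The competing structure is arbitrary. It need not be close to $S^\pi$, have the same domain, or satisfy Assumption 2.3.1.

*Proof.* Since $N_k$ is a polynomial in $k$ of degree $K$, we can fix $k$ such that

$$(|E|+1)(N_{k+2}-N_k)+|E|+K<N_k.\tag{2.4}$$

Take $d\ge|E|(k+1)$.

*Step 1: matching maps.* Let $\tilde S$ be equivalent to $S^\pi$. Assumption 2.1.1(c) gives $\tilde\Lambda_e=\Lambda_e$ for $e\in E$. Hence $\sigma_e=h_e^{-1}\circ\tilde h_e$ is a diffeomorphism $\tilde V\to V$ with positive Jacobian determinant. It sends $\tilde\rho_e$ to $\rho_e$, so for some constants $\kappa_e$,

$$b_e\cdot(\beta+\pi)\circ\sigma_e+\log\det D\sigma_e=b_e\cdot\tilde\beta+\kappa_e.\tag{2.5}$$

Suppose that all the $\sigma_e$ coincide, and call their inverse $w$. Then (2.3) holds on $E$. It extends to treated cells by taking linear combinations of $\tilde h_e=h_e\circ w^{-1}$ and of (2.5). In the latter case the coefficients sum to one because of the intercept. It remains to show that, outside a null set of $\pi$, the $\sigma_e$ must coincide.

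*Step 2: a partition.* Suppose they do not. Choose a point of $\tilde V$ at which the $\sigma_e$ take the largest number of distinct values, and partition $E$ according to these values. Nearby, distinct values remain distinct. By maximality, equal values remain equal. So on a nonempty open set $O$, each block $B$ has a common map $\sigma_B$, and different blocks take different values. There are at least two blocks, and cells with equal $a_e$ share a block.

If the maximum in (2.2) is positive, let $B_0$ be a block attaining it. Otherwise put $B_0=\emptyset$. Choose $x\in O$ and a manifold $M_0$ as follows.

- If $B_0=\emptyset$, take any $x$ and let $M_0$ be a point.
- If $B_0\ne\emptyset$ and $K\ge2$, then $B_0$ contains two different vectors $a_e$, and another block contains a third. By Assumption 2.3.1 we can choose $x$ so that Lemma 2.3 applies to $\sigma_{B_0}$. Take $M_0$ from that lemma.
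- If $B_0\ne\emptyset$ and $K=1$, first relabel $\tilde S$ by $\sigma_{e_0}$ for some $e_0\in B_0$. This gives a structure, because increasing functions on an interval are derivatives of convex functions and the intercept absorbs the Jacobian. The partition is unchanged, and now $\sigma_{B_0}$ is the identity. Take any $x$ in the relabeled $O$, and let $M_0=V$.

In all cases $\dim M_0\le K+N_{k+2}-N_k$. When $B_0\neq\emptyset$, the jet $j^{k+1}\sigma_{B_0}(x)$ is a fixed smooth function of a point of $M_0$.

*Step 3: the parameters of the competitor.* Choose cells $E_1$ whose vectors $a_e$ complete a basis of $\mathrm{span}\{a_e\}_{e\in B_0}$ to a basis of $\mathrm{span}\{a_e\}_{e\in E}$. Choose cells $E_2$ whose vectors $b_e$ form a basis of $\mathrm{span}\{b_e\}_{e\in E}$. Let $m$ consist of the point of $M_0$ together with

$$\big(j^{k+2}\tilde\phi_e(x)\big)_{e\in E_1},\qquad \big(j^k(b_e\cdot\tilde\beta)(x)\big)_{e\in E_2},\qquad(\kappa_e)_{e\in E}.$$

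For $e\in B_0$ we have $\tilde h_e=h_e\circ\sigma_{B_0}$. Thus $m$ determines $j^{k+1}\tilde h_e(x)$ for $e\in B_0\cup E_1$, and by fixed linear combinations for all $e\in E$. Using one chosen cell in each block, it then determines $z_B=\sigma_B(x)$ and $j^{k+1}\sigma_B(x)$.

Let $M$ be the open set of all values of $m$ for which these formulas are defined, give distinct points $z_B$, and give $\det D\sigma_B(x)>0$. The formulas are smooth on $M$. By (2.4) and then (2.2),

$$\dim M<\big(\mathrm{rk}_a(E)-\mathrm{rk}_a(B_0)+\mathrm{rk}_b(E)+1\big)N_k\le N_k\sum_B\mathrm{rk}_b(B).\tag{2.6}$$

*Step 4: too many equations.* In each block $B$ choose $\mathrm{rk}_b(B)$ cells with linearly independent $b_e$. For these cells, (2.5) gives

$$j^k(b_e\cdot\pi)(z_B)=j^k\Big[\big(b_e\cdot\tilde\beta+\kappa_e-\log\det D\sigma_B\big)\circ\sigma_B^{-1}-b_e\cdot\beta\Big](z_B).\tag{2.7}$$

By the chain rule, the right side is a smooth function of $m\in M$. Taken together, the left sides are a surjective linear function of $\pi$, by Lemma 2.1. There are $N_k\sum_B\mathrm{rk}_b(B)$ scalar equations. By (2.6) and Lemma 2.2, the system is solvable only for a null set of $\pi$.

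The manifold $M$ and the system (2.7) depend only on $S$, the partition, and finitely many choices of cells and blocks. The union of the resulting finitely many null sets therefore covers every competitor. □

### 2.4 Discussion

When the means exist, the observed difference between clusters 1 and 2 in period $T$ equals

$$\text{average effect on the treated}+\underbrace{\int(h_{1T}-h_{2T})\,\rho_{1T}}_{\text{technological bias}}+\underbrace{\int h_{2T}\,(\rho_{1T}-\rho_{2T})}_{\text{selection bias}}.$$

Theorem 2.1 identifies all three terms.

Some exceptional set is unavoidable. In Design III, extra periods are useless if the population never changes. Exceptions also occur in familiar parametric families. If $\nu\sim\mathcal N(m_t+\delta_c,1)$ and $h_c(\nu)=\nu+\tau_c$, the data cannot separate $\delta_c$ from $\tau_c$. The theorem says that almost every perturbation of these densities, however small, restores identification.

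## 3 The distribution of unobservables

### 3.1 Which relabelings are possible

**Lemma 3.1.** (RELABELINGS) *If $w$ is a relabeling, then $H_eDw$ is symmetric and positive definite for every cell $e$. If all the $\Lambda_e$ are convex, every smooth $w:V\to\mathbb R^K$ with this property is a relabeling.*

*Proof.* Differentiating $\tilde h_e\circ w=h_e$ gives $H_eDw=H_e\tilde H_e^{-1}H_e$, which proves the first claim.

Conversely, $w\circ h_e^{-1}$ has the symmetric positive definite Jacobian $H_e^{-1}(H_eDw)H_e^{-1}$. It is therefore the gradient of a strictly convex function on $\Lambda_e$, and $w$ is a diffeomorphism onto its image. The convex conjugate of that function has gradient $h_e\circ w^{-1}$ on $w(V)$. These gradients satisfy every linear relation among the $a_e$. After adjusting constants, their potentials have the form (2.1). The intercept absorbs the Jacobian of $w$ in the densities. □

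For smooth structures with convex supports, this answers the question posed after Proposition 3.5 of Arkhangelsky [2017]. With two clusters, the distributions that give the same map $\gamma=h_1\circ h_2^{-1}$ as $\rho$ are exactly the $w_\#\rho$, with $w$ in the convex cone described by the lemma.

The same cone appears in the theory of conservation laws. The potential of $w\circ h_2^{-1}$ is a convex entropy for the system with flux $\gamma$, and the unobservable is the entropy variable of Godunov [1961] and Mock [1980]. Strictly hyperbolic systems of two equations have many entropies. For three or more equations the entropy condition is overdetermined (see Jenssen and Kogan [2012]). What I need is that a system built to have one entropy generically has no second one.

### 3.2 Identification up to location and scale

**Theorem 3.1.** (IDENTIFICATION OF UNOBSERVABLES) *Suppose that $K\ge3$ and $\mathrm{rk}_a(E)\ge2$, or that $K=2$ and $\mathrm{rk}_a(E)\ge3$. Fix $V$ and $\alpha$. For almost every $\pi'\in\mathcal P^p$, every structure $(V,\alpha+\pi',\beta)$ satisfies Assumption 2.3.1, and its only relabelings are $w(z)=\lambda z+z_0$ with a scalar $\lambda>0$.*

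All small $\pi'$ do give structures if, for instance, $V$ is convex and the $\phi_e$ are smooth and uniformly convex on $\mathbb R^K$. Together with Theorem 2.1, the result identifies $V$, all production functions and all densities $\rho_e$, up to a common location and scale of $\nu$.

*Proof.* At each $z$, the map from $\pi'$ to the 5-jets of potentials with linearly independent $a_e$ is affine and onto. By Fubini's theorem, for almost every $\pi'$, any given null set of jets is avoided at almost every $z$. Distinct vectors $a_e,a_{e'}$ are independent because of the intercept, so this already gives Assumption 2.3.1.

It now suffices to find a null set of jets outside which Lemma 3.1 forces $Dw(z)$ to be scalar. Continuity then gives $Dw=\lambda(z)I$ throughout $V$. Equality of mixed partial derivatives makes $\lambda$ constant, since $K\ge2$ and $V$ is connected.

If $K=2$, three Hessians span the symmetric matrices outside a null set. Then $HDw$ is symmetric for every symmetric $H$, so $Dw$ is scalar.

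Let $K\ge3$, and take two potentials $\phi_1,\phi_2$ with independent design vectors. Outside a null set, $H_1^{-1}H_2$ has simple eigenvalues $\lambda_1<\dots<\lambda_K$. Choose smooth local eigenvector fields $\xi_i$ with $\xi_i^\top H_1\xi_j=\delta_{ij}$. Both $\xi_i^\top H_1Dw\,\xi_j$ and $\lambda_i\xi_i^\top H_1Dw\,\xi_j$ are symmetric in $(i,j)$. Hence $Dw\,\xi_j=m_j\xi_j$ for smooth functions $m_j$.

Let $\partial_i$ be the derivative along $\xi_i$, and write $\partial_i\xi_j=\sum_l\Gamma_{ij}^l\xi_l$. Differentiation gives

$$D^2w(\xi_i,\xi_j)=(\partial_im_j)\xi_j+\sum_l(m_j-m_l)\Gamma_{ij}^l\xi_l.$$

This is symmetric in $(i,j)$. For distinct $i,j,l$ we obtain

$$\partial_im_j=(m_i-m_j)\Gamma_{ji}^j,\qquad (m_j-m_l)\Gamma_{ij}^l=(m_i-m_l)\Gamma_{ji}^l.\tag{3.1}$$

This is the $\lambda$-system of Jenssen and Kogan [2012].

Put $A_{ijl}=D^3\phi_1(\xi_i,\xi_j,\xi_l)$ and $B_{ijl}=D^3\phi_2(\xi_i,\xi_j,\xi_l)$. Differentiating $(H_2-\lambda_jH_1)\xi_j=0$ gives

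$$\Gamma_{ij}^l=\frac{B_{ijl}-\lambda_jA_{ijl}}{\lambda_j-\lambda_l},\qquad l\ne j.$$

Exclude the null set where $A_{123}=0$, or where $\Gamma_{2i}^3=0$ for some $i\notin\{2,3\}$. Put $g=m_2-m_3$. The second equation in (3.1) gives $m_i-m_3=q_ig$ for $i\notin\{2,3\}$, where $q_i=\Gamma_{i2}^3/\Gamma_{2i}^3$. So $Dw$ is scalar wherever $g=0$. Moreover,

$$q_1=\frac{\lambda_1-\lambda_3}{\lambda_2-\lambda_3}\cdot\frac{B_{123}-\lambda_2A_{123}}{B_{123}-\lambda_1A_{123}}$$

has a nonzero derivative in $B_{123}$. We may therefore also exclude $q_1\in\{0,1\}$.

Suppose that $g(z)\ne0$. Let $F_n$ denote any smooth function of the derivatives of $\phi_1,\phi_2$ of order at most $n$, given by a formula that does not involve $w$. The first equation in (3.1) shows that $\partial_i(m_j-m_l)=gF_3$ whenever $i\notin\{j,l\}$. Apply this to $m_2-m_3=g$, to $m_1-m_3=q_1g$, and to $m_1-m_2=(q_1-1)g$. Near $z$ we get

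$$\partial_i\log|g|=F_3\ \ (i\ne2,3),\qquad\partial_2\log|g|=-\partial_2\log|q_1|+F_3,\qquad\partial_3\log|g|=F_4.$$

Now apply the identity $\partial_1\partial_2-\partial_2\partial_1=\sum_l(\Gamma_{12}^l-\Gamma_{21}^l)\partial_l$ to $\log|g|$. The result is

$$\partial_1\partial_2\log|q_1|=F_4.\tag{3.2}$$

This equation no longer involves $w$. It is affine in the fifth derivatives of the potentials. Those of $\phi_2$ enter only through

$$\frac{\partial\log|q_1|}{\partial B_{123}}\;D^5\phi_2(\xi_1,\xi_1,\xi_2,\xi_2,\xi_3),$$

and the first factor is nonzero. Hence (3.2) holds only on a null set of 5-jets. Outside that set, $g(z)=0$. □

The theorem also removes the need for a known distribution of unobservables in Arkhangelsky's two-period setting.

**Corollary 3.2.1.** (TWO PERIODS) *Let $K\ge2$, $\phi_{ct}=\varphi_c$ and $\rho_{ct}=\rho_t$, with three control clusters and one pretreatment period. For almost every $\pi'$ that gives a structure, and then almost every $\pi$, the counterfactual distribution is identified.*

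*Proof.* The six control cells satisfy (2.2), which reads $6>5$ for three blocks and $4+2>5$ for two. Theorems 2.1 and 3.1 identify $\rho_1$ and $\rho_2$ up to a common location and scale. Fix that normalization. A gradient of a convex function sending a given absolutely continuous probability measure to a given probability measure is unique almost everywhere (McCann [1995]). So $\rho_1$ and $\mu_{11}$ determine $h_1$, and hence $(h_1)_\#\rho_2$. □

## 4 The number of periods

With two clusters, Theorem 2.1 uses three pretreatment periods without selection and four with selection. Neither number can be lowered in a statement that covers all dimensions.

**Proposition 4.1.** (FEWER PERIODS DO NOT SUFFICE) *Let $K=2$. Consider Design I with two pretreatment periods, or Design III with three. There is a structure $(V,\alpha,\beta)$ such that, for all sufficiently small $(\pi',\pi)$, the counterfactual distribution is not identified at $(V,\alpha+\pi',\beta+\pi)$.*

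The proof is in Appendix A.

## 5 Estimation

The identification proof uses derivatives of high order, so one might expect very slow rates of convergence. I show that for Design III this does not happen. Let $f_{ct}$ be the density of $Y_{ct}(0)$, so that $f_{15}$ is the counterfactual density.

**Assumption 5.1.** (REGULAR FAMILY) *$\mathcal S$ is a family of structures of Design III with the same bounded convex sets $\Lambda_1,\Lambda_2$. The eigenvalues of $D(h_c^{-1})$ are bounded away from zero uniformly over $\mathcal S$. For every $m$, the $C^m(\Lambda_c)$ norms of $h_c^{-1}$ and of $\log f_{ct}$, $(c,t)\in E$, are bounded uniformly over $\mathcal S$.*

Let $\mathrm{dist}(S,\tilde S)$ be the largest sup-norm distance between the outcome distribution functions of the two structures, taken over untreated cells. Suppose that $n$ independent draws are observed in each cell. Let $\hat S$ minimize the same distance to the empirical distribution functions over $\mathcal S$, up to an error of $1/n$. A measurable choice can be made from a countable dense subset.

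**Theorem 5.1.** (NEARLY PARAMETRIC RATE) *Let $K\ge1$, and let $S$ belong to some regular family. The following holds for almost every $\pi$. For every regular family $\mathcal S$ containing $S^\pi$ and every $\varepsilon\in(0,1)$, there is a constant $C$ such that*

$$\|\tilde f_{15}-f_{15}\|_\infty\le C\,\mathrm{dist}(\tilde S,S^\pi)^{1-\varepsilon}\qquad\text{for all }\tilde S\in\mathcal S.\tag{5.1}$$

*Consequently, if $S^\pi$ generates the data, then $\|\hat f_{15}-f_{15}\|_\infty=O_p(n^{-1/2+\varepsilon})$.*

The proof is in Appendix B. If the treated outcome has finite variance, the plug-in estimator of the average effect on the treated has the same rate.

## 6 Conclusion

In a smooth model with gradient technologies, a small table of cross-sections generically separates treatment effects, selection and technology. Its size does not grow with the dimension of heterogeneity. With three or more outcomes, the same data also reveal the distribution of unobservables.

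The results are generic and require smoothness and common support. The constant in (5.1) depends on the true structure and may be large. I have not given an efficient algorithm, a limit distribution, or a rate for Design IV. I also do not know whether Designs I and III can generically do with one period fewer when $K\ge3$.

## A Additional identification results

**Proof of Proposition 4.1.** Take $V=(0,1)^2$, $\varphi_1=(z_1^2+2z_2^2)/2$ and $\varphi_2=|z|^2/2$. After a small perturbation, $h_1$ and $h_2$ are still diffeomorphisms of $\mathbb R^2$. Below I specify baseline functions $r_t$, and then use the same symbols for their perturbations.

*Step 1: a flow that the pretreatment data cannot detect.* In Design I, start from

$$r_1=0,\qquad r_2=-|z-(\tfrac12,\tfrac12)|^2,\qquad r_3=z_1.$$

Let $g$ be smooth, zero on $(-\infty,-1/8]$, and with $g'>0$ elsewhere. Put $X=e^{-r_1}\nabla^\perp[g(r_2-r_1)]$, where $\nabla^\perp$ is the gradient rotated by a right angle. This field has compact support in $V$. It satisfies $\mathrm{div}(\rho_1X)=0$ and $X\cdot\nabla(r_2-r_1)=0$, so its flow preserves $\rho_1$ and $\rho_2$.

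In Design III, start from $s_c=0$ and

$$r_1=\sum_{i=1}^2\log(1-z_i),\qquad r_{1+i}=r_1+\log\frac{z_i}{1-z_i}\ \ (i=1,2),\qquad r_4=r_1+z_1.$$

Put $L=(r_2-r_1,r_3-r_1)$ and $W=\mathrm{diag}(z_i(1-z_i))$. Then $DL=W^{-1}+P$, where the matrix $P$ comes from the perturbation and is smooth and small on $\mathbb R^2$. The field

$$X=W(I+PW)^{-1}(1,0)^\top$$

is smooth near $\bar V$, tangent to its sides, and satisfies $DL\,X=(1,0)^\top$. Its flow preserves $V$ and changes $L$ only by constants.

In either design, extend $X$ smoothly to $\mathbb R^2$ with compact support. The function $X\cdot\nabla(r_T-r_1)$ is nonconstant on $V$ at the baseline, and so it remains nonconstant after a small perturbation. Let $\sigma$ be the flow of $X$ at a sufficiently small nonzero time. Then

$$(r_T-r_1)\circ\sigma^{-1}-(r_T-r_1)\quad\text{is not constant on }V.\tag{A.1}$$

*Step 2: restoring the gradient form.* Put $\tilde\gamma=h_1\circ\sigma\circ h_2^{-1}$ and $G=D\tilde\gamma$. For small perturbations and flow times, $G$ is as close as we like to $\mathrm{diag}(1,2)$ in any fixed $C^m$ norm. The matrix $D^2\psi\,G$ is symmetric exactly when

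$$G_{12}\psi_{11}+(G_{22}-G_{11})\psi_{12}-G_{21}\psi_{22}=0.$$

This linear equation is strictly hyperbolic and close to $\psi_{12}=0$. Give it the Cauchy data of $|y|^2/2$ on the noncharacteristic line $y_1+y_2=0$. By the standard existence theorem and energy estimates, it has a smooth solution $\psi$ that is $C^2$-close to $|y|^2/2$ on a fixed large ball.

The matrix $D^2\psi\,G^{-1}$ is then symmetric and positive definite on that ball. So $\nabla\psi$ and $\nabla\psi\circ\tilde\gamma^{-1}$ are gradients of uniformly convex functions on balls containing $\bar\Lambda_2$ and $\bar\Lambda_1$, respectively. Let $\tilde\varphi_2$ and $\tilde\varphi_1$ be their convex conjugates. With $w=\nabla\psi\circ h_2$ and $\tilde V=w(V)$, we have

$$\tilde h_2\circ w=h_2,\qquad\tilde h_1\circ w=h_1\circ\sigma.$$

*Step 3: the competitor.* Set $\tilde\rho_{2t}=w_\#\rho_{2t}$ for all $t$, and $\tilde\rho_{1t}=(w\circ\sigma^{-1})_\#\rho_{1t}$ for $t<T$. These choices reproduce all untreated distributions. By Step 1 they have the form required by the design.

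The design then gives $\tilde\rho_{1T}\propto\tilde\rho_{11}\tilde\rho_{2T}/\tilde\rho_{21}$, which is integrable because $r_T-r_1$ is bounded. The resulting counterfactual is the image under $h_1$ of the density proportional to $\rho_{11}\exp[(r_T-r_1)\circ\sigma^{-1}]$. By (A.1), it differs from the true one. □

## B Statistical proofs

The proof combines interpolation with a covering argument in the style of Hunt and Kaloshin [1999]. It uses one result from real algebraic geometry (Yomdin and Comte [2004], Chapter 5).

**Fact B.1.** *Suppose the sets in a semialgebraic family lie in a fixed ball and have dimension at most $D_0$. For $0<\delta\le1$, each can be covered by $C\delta^{-D_0}$ balls of radius $\delta$, with one constant $C$ for the whole family.*

For a function $g$ on a bounded convex open set $\Lambda$, let $\|g\|_\square$ be the supremum of $|\int_Qg|$ over axis-parallel boxes $Q\subset\Lambda$. Note that $\|g\|_\square\le\|g\|_1$.

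**Lemma B.1.** *On any family of functions that is bounded in every $C^m(\Lambda)$, we have $\|g\|_{C^k}\le C\|g\|_\square^{1-\varepsilon}$ for each $k$ and each $\varepsilon\in(0,1)$.*

*Proof.* We may assume $0<\|g\|_\square\le1$. Fix a cube $Q_0\subset\Lambda$. For $y\in\Lambda$ and $0<r\le1$, the cube $y+r(Q_0-y)$ lies in $\Lambda$. On it, $g$ differs from its Taylor polynomial of degree $m\ge k$ at $y$ by at most $Cr^{m+1}$. Rescaling and equivalence of norms on polynomials give

$$|j^kg(y)|\le Cr^{-k-K}\big(\|g\|_\square+r^{K+m+1}\big).$$

Take $r=\|g\|_\square^{1/(K+m+1)}$ and $m$ large. □

**Proof of Theorem 5.1.** Fix $k$ such that $N:=3(N_k-1)$ exceeds $D_0:=K+2N_{k+1}$, and take $d\ge2k+2$. Write $j_+^k$ for the jet with its order-zero entries removed.

*Step 1: reduction to the matching map.* Put $\gamma=h_1\circ h_2^{-1}$, define $\tilde\gamma$ likewise, and let $v=\tilde\gamma-\gamma$. These maps, and the inverses of $\gamma$ and $\tilde\gamma$, are uniformly bounded in every $C^m$. Define

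$$L=(\log f_{1t}-\log f_{11})_{t=2,3,4},\qquad L'=(\log f_{2t}-\log f_{21})_{t=2,3,4}.$$

Up to a constant, $L=(r_t-r_1)_{t=2,3,4}\circ h_1^{-1}$, which is affine in $\pi$. Both $L\circ\gamma-L'$ and $\tilde L\circ\tilde\gamma-\tilde L'$ are constant. Therefore

$$L\circ\tilde\gamma-L\circ\gamma=(L-\tilde L)\circ\tilde\gamma+\tilde L'-L'+\text{constant}.$$

Since $\|f_e-\tilde f_e\|_\square\le2^K\mathrm{dist}(\tilde S,S^\pi)$, Lemma B.1 gives

$$\eta:=\sup_y\big|j_+^k(L\circ\tilde\gamma-L\circ\gamma)(y)\big|\le C\,\mathrm{dist}(\tilde S,S^\pi)^{1-\varepsilon}.\tag{B.1}$$

*Step 2: normalized jets.* The derivatives of $\tilde\gamma$ of orders $1,\dots,k$ are rational functions of the $(k+1)$-jets of two potentials. So $j^k\tilde\gamma(y)$ always lies in a fixed semialgebraic set $\mathcal G$ of dimension at most $D_0$. For an integer $A$, let $\mathcal G_A$ consist of the jets in $\mathcal G$ with norm at most $A$ and value in $\Lambda_1$. All jets arising from a regular family lie in some $\mathcal G_A$.

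Fix $A$, and draw $\pi$ uniformly from a ball in $\mathcal P^q$. Constants in Steps 2–4 may depend on these choices, but not on $y\in\Lambda_2$. Write a jet in $\mathcal G_A$ whose value differs from $\gamma(y)$ as

$$j^k\gamma(y)+\Delta\zeta,\qquad\Delta>0,\quad|\zeta|=1.$$

Identify $\zeta$ with its Taylor polynomial at $y$, and put $\tau=|\zeta(y)|\in(0,1]$. Define

$$R(\Delta,\zeta;\pi)=\Delta^{-1}j_+^k\big[L(\gamma+\Delta\zeta)-L(\gamma)\big](y)=\int_0^1j_+^k\big[DL(\gamma+s\Delta\zeta)\,\zeta\big](y)\,ds.$$

This vector lies in $\mathbb R^N$ and is affine in $\pi$. By the integral formula and convexity of $\Lambda_1$, it is uniformly Lipschitz in $(\Delta,\zeta)$.

*Step 3: a right inverse.* I claim that the linear part of $\pi\mapsto R$ has a right inverse of norm at most $C\tau^{-m_0}$, where $m_0=(k+2)(2k+1)$. Only the perturbations of $r_2,r_3,r_4$ are needed, and each controls one coordinate of $L$.

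At $\Delta=0$, the integral formula describes differentiation of $L$ along the field $\zeta\circ\gamma^{-1}$. This field has a bounded jet, and its length at $\gamma(y)$ is $\tau$. We can solve for the $(k+1)$-jet of $L$ degree by degree, losing a factor $C/\tau$ each time. This gives a right inverse of norm at most $C\tau^{-k-1}$. The operator at $\Delta$ differs from the operator at zero by $O(\Delta)$. So the same bound holds when $\Delta\le c_0\tau^{k+1}$, for a small constant $c_0$.

Otherwise, the points $\gamma(y)$ and $\gamma(y)+\Delta\zeta(y)$ are at distance $\Delta\tau\ge c_0\tau^{k+2}$. Their images under $h_1^{-1}$ are at a comparable distance, by Assumption 5.1. The construction in Lemma 2.1 gives a zero jet at the first point and any unit jet at the second, with coefficients at most $C(\Delta\tau)^{-2k-1}$. Since $\Delta$ is bounded, the claim follows.

*Step 4: a lower bound for all competitors.* For a fixed $(\Delta,\zeta)$, Step 3 gives $\Pr(|R|\le\delta)\le C(\delta\tau^{-m_0})^N$. The pairs $(\Delta,\zeta)$ lie in a bounded semialgebraic set of dimension at most $D_0$, and these sets form a family indexed by $j^k\gamma(y)$. By Fact B.1, the pairs with $\tau\ge\tau_0$ have a $2\delta$-net of size $C\delta^{-D_0}$. Since $R$ is Lipschitz and $N>D_0$, a union bound gives

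$$\Pr\big(|R|\le\delta\text{ for some pair with }\tau\ge\tau_0\big)\le C\delta\,\tau_0^{-m_0N},\qquad0<\delta\le1.$$

Put $\ell=m_0N+1$ and $\kappa(y,\pi)=\inf|R|/\tau^\ell$, where the infimum is over all pairs. This function is upper semicontinuous, hence measurable. Summing over the ranges $2^{-i-1}<\tau\le2^{-i}$ gives

$$\Pr(\kappa<\delta)\le C\sum_{i\ge0}\delta\,2^{-i\ell}\,2^{(i+1)m_0N}\le C\delta.$$

Hence $\mathbb E[\kappa^{-1/\ell}]$ is bounded uniformly in $y$. By Fubini's theorem,

$$\int_{\Lambda_2}\kappa(y,\pi)^{-1/\ell}\,dy<\infty\tag{B.2}$$

for almost every $\pi$. Taking countably many values of $A$ and countably many balls gives one null set that works for all regular families.

*Step 5: conclusion.* Fix $\pi$ outside this null set. For any $\tilde S\in\mathcal S$ and any $y$ with $v(y)\ne0$, we have $\Delta=|j^kv(y)|$ and $\tau=|v(y)|/\Delta$. Also $\eta\ge\Delta|R|\ge\kappa\Delta\tau^\ell$. Rearranging gives

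$$|v(y)|\le\kappa(y,\pi)^{-1/\ell}\,\|v\|_{C^k}^{1-1/\ell}\,\eta^{1/\ell},$$

where $\|v\|_{C^k}=\sup_y|j^kv(y)|$. Integrate using (B.2), and then apply Lemma B.1:

$$\|v\|_1^\ell\le C\|v\|_{C^k}^{\ell-1}\eta\le C\|v\|_1^{(1-\varepsilon)(\ell-1)}\eta.$$

Thus $\|v\|_1^{1+\varepsilon(\ell-1)}\le C\eta$. The integer $\ell$ is fixed and $\varepsilon$ is arbitrary. Combining this with (B.1) and Lemma B.1, and renaming $\varepsilon$, we get

$$\|\tilde\gamma-\gamma\|_\infty\le C\,\mathrm{dist}(\tilde S,S^\pi)^{1-\varepsilon}.$$

The same bound holds for the inverses, because $\gamma^{-1}$ is Lipschitz. In Design III,

$$f_{15}\propto f_{11}\cdot(f_{25}/f_{21})\circ\gamma^{-1}.$$

The factors are uniformly Lipschitz and bounded away from zero and infinity, and Lemma B.1 controls the differences between the observed densities. This proves (5.1).

Finally, empirical distribution functions on $\mathbb R^K$ have sup-norm error $O_p(n^{-1/2})$. By the triangle inequality, $\mathrm{dist}(\hat S,S^\pi)=O_p(n^{-1/2})$, and the rate follows from (5.1). □
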